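# A globally convergent Newton method for strongly regular second-order cone constrained variational inequality problems without monotonicity

Claude

*Autonomous unpublished manuscript*

**Abstract.** The Karush–Kuhn–Tucker (KKT) system of a second-order cone constrained variational inequality is restricted to the zero set of the smoothed Fischer–Burmeister operator. The resulting Newton matrices are shown to have bounded inverses near a point, as the smoothing vanishes, if and only if Robinson's strong regularity holds there. A modified Newton method is then analysed, assuming that the KKT operator has a Lipschitz Jacobian with a known bound near an initial level set. Every strongly regular limit point is a solution, and the whole sequence converges to it Q-quadratically. If strong regularity holds uniformly on the level set, the method converges and reaches accuracy $\varepsilon$ in $O(p\log\log(1/\varepsilon))$ iterations, where $p$ is the number of cones, plus a number polynomial in $p$ and the problem constants. Neither monotonicity, a P-type property nor strict complementarity is assumed.

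**Keywords:** Second-order cone; Variational inequality; Fischer–Burmeister function; Strong regularity; Modified Newton method

## 1. Introduction

The Fischer–Burmeister (FB) function allows complementarity conditions to be treated by Newton methods that solve only linear systems, see [2]. Sun and Zhang [1] applied it to second-order cone constrained variational inequality (SOCCVI) problems. Their main result [1, Theorem 4.1] states that a limit point of their method is a KKT triple, approached Q-superlinearly, if it satisfies strict complementarity and the following conditions:

- **(a)** the gradients of all components of the constraint functions are linearly independent;
- **(b)** the Jacobian of the Lagrangian is positive definite on the null space of the gradients of the equality constraints.

The local part of this theory has since been much improved. Strict complementarity was removed for second-order cone programs in [3]. At local minimizers satisfying Robinson's constraint qualification, nonsingularity of the FB system is equivalent to strong regularity [4]. Other Newton-type methods converge locally under still weaker conditions, see [5–7].

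The global part, namely the conclusion that a limit point is a solution, usually rests on a sign condition. Examples are monotonicity, the Cartesian $P_0$-property [8], the uniform nonsingularity property of Chua and Yi [9], which is the work closest to ours, and a second-order sufficient condition [6]. The polynomial bound for a smoothing Newton method in [10] concerns convex programs. Ralph's path search [11] needs only invertibility, but its subproblems are linearized variational inequalities. For a linear complementarity problem over a single cone, unique solvability for all right-hand sides suffices [12].

In this paper the sign conditions are replaced by strong regularity [13], and the subproblems remain linear systems. Theorem 3.1 shows that strong regularity is necessary and sufficient for uniform invertibility of our Newton matrices. Under the smoothness assumption (A) of Section 4, Theorem 4.1 gives a method for which strong regularity at a limit point replaces all three hypotheses of [1]. It also gives a quadratic rate and, when regularity is uniform on a level set, an explicit global iteration bound. Theorem 4.2 treats affine problems with convex KKT sets and a bounded level set, without Lipschitz stability. To our knowledge these results are new for nonpolyhedral cones.

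Several ingredients are known. We use Robinson's normal map [14], smoothed as in [9,15]. The combination of a damped step with a fast trial step follows smoothing methods such as [16,17]. Lemma 2.1 combines the classical splitting argument for P-matrices [18] with invariance under cone automorphisms, as in Gowda and Sznajder [19]. Counting iterations by the scales present in the solution is in the spirit of Vavasis and Ye [20].

The second-order cone is $\mathcal K^q=\{(y_1;y_2)\in\mathbb R\times\mathbb R^{q-1}:y_1\ge\|y_2\|\}$. Let $\mathcal K=\mathcal K^{m_1}\times\dots\times\mathcal K^{m_p}\subset\mathbb R^m$. The SOCCVI problem asks for $x\in X$ with
$$\langle F(x),x'-x\rangle\ge0\quad\forall x'\in X,\qquad X=\{x\in\mathbb R^n:h(x)=0,\ -g(x)\in\mathcal K\}.$$
Here $F:\mathbb R^n\to\mathbb R^n$ is $C^1$, and $h:\mathbb R^n\to\mathbb R^l$ and $g:\mathbb R^n\to\mathbb R^m$ are $C^2$. As in [1], the aim is to compute a KKT triple.

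Norms are Euclidean or spectral, $J$ denotes a Jacobian and $s_{\min}$ a smallest singular value. The letter $C$ stands for absolute constants, which may change from line to line.

## 2. Preliminaries

In each block, the Jordan product is $y\cdot y'=(y^Ty';\,y_1y_2'+y_1'y_2)=L_yy'$, with unit $e=(1;0)$. The spectral factorization is
$$y=\sigma_1c_1+\sigma_2c_2,\qquad \sigma_j=y_1+(-1)^j\|y_2\|,\qquad c_j=\tfrac12(1;(-1)^j\omega),$$
where $\|\omega\|=1$ and $y_2=\|y_2\|\omega$. The symmetric matrix $L_y$ has eigenvalue $\sigma_j$ on $c_j$ and $(\sigma_1+\sigma_2)/2$ on $\{c_1,c_2\}^\perp$. In particular $\|L_y\|\le\sqrt2\|y\|$. Square roots, inverses and absolute values act on the spectral values, see [15]. A block of dimension one is identified with the first axis of $\mathbb R^2$. On $\mathbb R^m$ all operations are blockwise.

The projection onto $\mathcal K$ is $\Pi(y)=(y+|y|)/2$, and $y\mapsto|y|$ is nonexpansive. If $u,v\in\mathcal K$ are orthogonal, then $\Pi(u-v)=u$. For $t\ge0$ put
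$$\phi_t(u,v)=u+v-\sqrt{u^2+v^2+2t^2e},\qquad \Pi_t(\zeta)=\tfrac12(\zeta+w),\quad w=\sqrt{\zeta^2+4t^2e}.$$
Thus $\phi_0$ is the FB operator and $\Pi_0=\Pi$. Squaring shows that
$$\phi_t(u,v)=0\iff u=\Pi_t(u-v).\tag{2.1}$$

**Proposition 2.1.** *Let $t>0$ and $W=J\Pi_t(\zeta)$.*

*(a) $W=\frac12(I+L_w^{-1}L_\zeta)$ is symmetric. In a block with $\zeta=\sigma_1c_1+\sigma_2c_2$, its eigenvalues on $c_1$, $c_2$ and $\{c_1,c_2\}^\perp$ are*
$$\alpha_1=\frac{u_1}{w_1},\qquad\alpha_2=\frac{u_2}{w_2},\qquad\alpha_3=\frac{u_1+u_2}{w_1+w_2},$$
*where $w_j=(\sigma_j^2+4t^2)^{1/2}$ and $u_j=(w_j+\sigma_j)/2$. They lie in $(0,1)$. The formulas also hold for $t=0$ if $\sigma_1\sigma_2\ne0$.*

*(b) $\|\Pi_t(\zeta)-\Pi_{t'}(\zeta)\|\le\sqrt p\,|t-t'|$ for $t'\ge0$, and $\|\Pi_t(\zeta)-W\zeta\|\le\sqrt p\,t$.*

*(c) $J\Pi_t$ is Lipschitz with constant $1/t$.*

**Proof.** Differentiating $w^2=\zeta^2+4t^2e$ gives $Jw=T:=L_w^{-1}L_\zeta$. This proves (a) and $\|T\|\le1$. For (b), each $u_j$ is 1-Lipschitz in $t$, and $\Pi_t(\zeta)-W\zeta=2t^2w^{-1}$ with $w_j\ge2t$. For (c), use
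$$T-T'=L_w^{-1}(L_{\zeta-\zeta'}-L_{w-w'}T')$$
together with $\|L_w^{-1}\|\le1/(2t)$ and $\|w-w'\|\le\|\zeta-\zeta'\|$. □

We write $v_j=w_j-u_j$, so that $u_jv_j=t^2$. The next lemma says that, in each single direction, $W$ is an exact secant of the unsmoothed projection.

**Lemma 2.1.** *Let $t>0$ and $W=J\Pi_t(\zeta)$. For every $d\in\mathbb R^m$ there are $\zeta',\zeta''$ with $\zeta'-\zeta''=d$ and $\Pi(\zeta')-\Pi(\zeta'')=Wd$.*

**Proof.** Let $E=(W^{-1}-I)^{1/2}$. In each block its eigenvalues are $t/u_1$, $t/u_2$ and $t/\sqrt{u_1u_2}$. A vector $a_1c_1+a_2c_2+a_\perp$ with $a_\perp\perp c_1,c_2$ lies in the cone exactly when $a_1,a_2\ge0$ and $a_1a_2\ge\|a_\perp\|^2$. Hence $E$ and $E^{-1}$ preserve $\mathcal K$. Put $b=EWd$, $b^\pm=\Pi(\pm b)$ and
$$\zeta'=E^{-1}b^+-Eb^-,\qquad\zeta''=E^{-1}b^--Eb^+.\tag{2.2}$$
Each is a difference of orthogonal elements of $\mathcal K$. Therefore $\Pi(\zeta')-\Pi(\zeta'')=E^{-1}b=Wd$. Also $\zeta'-\zeta''=(I+E^2)Wd=d$. □

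The points (2.2) may be far from $\zeta$, so nonlinear problems require a localized version. Let $\Pi'(\cdot\,;\cdot)$ denote the directional derivative.

**Lemma 2.2.** *Let $t>0$, $W=J\Pi_t(\zeta)$ and $0<\eta\le1$. There are a point $\zeta^\circ$ and a matrix $W^\circ$ with*
$$\|\zeta^\circ-\zeta\|\le\sqrt p\,t/\eta^2,\qquad\|W^\circ-W\|\le3\eta,\qquad\|W^\circ\|\le1,$$
*such that for every $d$ there is a vector $a$ with $\Pi'(\zeta^\circ;a+d)-\Pi'(\zeta^\circ;a)=W^\circ d$.*

**Proof.** It suffices to treat one block. Since $\Pi_t(-\zeta)=\Pi_t(\zeta)-\zeta$ for all $t\ge0$, the claim is invariant under $(\zeta,\zeta^\circ,W^\circ)\mapsto(-\zeta,-\zeta^\circ,I-W^\circ)$. We may thus assume $|\sigma_1|\le\sigma_2$. Write
$$u_j=\max\{\sigma_j,0\}+\epsilon_j,\qquad w_j=|\sigma_j|+2\epsilon_j,\qquad0<\epsilon_j\le t.$$

*Case 1: $\sigma_2\le t/\eta^2$.* Take $\zeta^\circ=0$ and $W^\circ=W$. As $\Pi'(0;\cdot)=\Pi$, Lemma 2.1 applies.

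*Case 2: $\sigma_2>t/\eta^2$ and $|\sigma_1|>t/\eta$.* Take $\zeta^\circ=\zeta$, $W^\circ=J\Pi(\zeta)$ and $a=0$. For $0\le r\le s$ and $s,\epsilon>0$ we have $|(r+\epsilon)/(s+2\epsilon)-r/s|\le\epsilon/s$. Hence corresponding eigenvalues of $W$ and $W^\circ$ differ by at most $\eta$.

*Case 3: $\sigma_2>t/\eta^2$ and $|\sigma_1|\le t/\eta$.* Take $\zeta^\circ=\sigma_2c_2$, and let $W^\circ$ have eigenvalue $\alpha_1$ on $c_1$ and $1$ on $c_1^\perp$. The bound on $W^\circ-W$ follows from
$$1-\alpha_2\le t/\sigma_2\le\eta^2,\qquad1-\alpha_3=\frac{v_1+v_2}{w_1+w_2}\le\frac{|\sigma_1|+2t}{\sigma_2}\le3\eta.$$
The map $\Pi'(\zeta^\circ;\cdot)$ is the projection onto the tangent cone $\{y:\langle c_1,y\rangle\ge0\}$. Let $d_1$ be the coefficient of $c_1$ in $d$. The continuous function $s\mapsto\max\{s+d_1,0\}-\max\{s,0\}$ takes the values $0$ and $d_1$, so it equals $\alpha_1d_1$ at some $s$. Take $a=sc_1$. □

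Our last preliminary is a form of strong semismoothness with an absolute constant.

**Lemma 2.3.** *Let $0<t\le\delta$, $\|\xi-\zeta\|\le\delta$ and $W=J\Pi_t(\zeta)$. Then*
$$\|\Pi(\xi)-W\xi\|\le C\sum_\rho\min\{|\rho|,\delta^2/|\rho|\},$$
*where $\rho$ runs over the at most $2p$ nonzero spectral values of $\xi$.*

**Proof.** Consider one block, with $\xi=\rho_1c_1'+\rho_2c_2'$. Then $|\rho_j-\sigma_j|\le\sqrt2\delta$. We must bound $y=|\xi|-T\xi=2(\Pi(\xi)-W\xi)$. Changing the signs of both $\xi$ and $\zeta$ leaves $y$ unchanged, so assume $|\rho_1|\le\rho_2$.

If $\rho_2\le10\delta$, the estimate $\|y\|\le2\rho_2$ suffices. Let $\rho_2>10\delta$. Expanding the squares gives
$$2L_wy=4t^2e+(\xi-\zeta)^2-(w-|\xi|)^2.$$
Since $\|w-|\xi|\|\le2t+\delta$, we get $\|L_wy\|\le C\delta^2$. On $c_1^\perp$ the eigenvalues of $L_w$ are at least $\sigma_2/2\ge\rho_2/4$. So the component of $y$ in $c_1^\perp$ has norm at most $C\delta^2/\rho_2$.

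If $|\rho_1|>5\delta$, then $w_1\ge|\rho_1|/2$ and $|\langle c_1,y\rangle|\le C\delta^2/|\rho_1|$. Otherwise $\rho_2-\sigma_1\ge\rho_2/3$. All terms in the identity
$$\|\xi-\zeta\|^2=\sum_{i,j}(\sigma_i-\rho_j)^2\langle c_i,c_j'\rangle$$
are nonnegative, so $\langle c_1,c_2'\rangle\le9\delta^2/\rho_2^2$. Therefore
$$|\langle c_1,y\rangle|\le2\langle c_1,|\xi|\rangle\le|\rho_1|+18\delta^2/\rho_2,$$
which suffices because $|\rho_1|\le5\delta$. Summing over the blocks finishes the proof. □

## 3. Equation reformulation and nonsingularity

With $L(x,\mu,\lambda)=F(x)+Jh(x)^T\mu+Jg(x)^T\lambda$, the KKT conditions read
$$L(x,\mu,\lambda)=0,\qquad h(x)=0,\qquad\phi_0(\lambda,-g(x))=0.$$
Introduce a slack $v$ for $-g(x)$, replace $\phi_0$ by $\phi_t$, and use (2.1) to parametrize the solutions of $\phi_t(\lambda,v)=0$ by $\zeta=\lambda-v$. For $z=(x,\mu,\zeta)$ the remaining equations are $\Psi_t(z)=0$, where
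$$\Psi_t(z)=G(P_t(z))+z-P_t(z),\qquad P_t(z)=(x,\mu,\Pi_t(\zeta)),\qquad G=(L,-h,-g).$$
For $t>0$,
$$J\Psi_t(z)=I+\big(JG(P_t(z))-I\big)V,\qquad V=\operatorname{diag}(I,I,W).\tag{3.1}$$

Write $P=P_0$ and $\Psi=\Psi_0$. The map $P$ is a bijection from the solutions of $\Psi(z)=y$ onto the KKT triples of the *perturbed problem* with data $(F-y_1,h+y_2,g+y_3)$. Its inverse is $u\mapsto u-G(u)+y$. In particular, zeros of $\Psi$ correspond to KKT triples of the given problem.

We call $z$ *regular* if
$$\operatorname{reg}(z):=\limsup_{z',z''\to z,\ z'\ne z''}\frac{\|z'-z''\|}{\|\Psi(z')-\Psi(z'')\|}<\infty.$$
The function $\operatorname{reg}$ is upper semicontinuous. By invariance of domain, $z$ is regular exactly when $\Psi$ has a Lipschitz local inverse there. This is Robinson's strong regularity of the triple $P(z)$ for the problem perturbed by $y=\Psi(z)$, see [13] and [2, Chapter 5]. A regular point need not be a solution.

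**Proposition 3.1.** *Let $t>0$, $0<\eta\le1$ and $M=JG(P_t(z))$. There is $z^\circ$ with $\|z^\circ-z\|\le\sqrt p\,t/\eta^2$ and*
$$s_{\min}(J\Psi_t(z))\ge\frac1{\operatorname{reg}(z^\circ)}-3\eta\|M-I\|-\|M-JG(P(z^\circ))\|.$$

**Proof.** Take $\zeta^\circ$ and $W^\circ$ from Lemma 2.2. Put $z^\circ=(x,\mu,\zeta^\circ)$ and
$$A^\circ=I+\big(JG(P(z^\circ))-I\big)\operatorname{diag}(I,I,W^\circ).$$
By that lemma and the chain rule, for every $d$ there is a vector $a$ with
$$\Psi(z^\circ+s(a+d))-\Psi(z^\circ+sa)=sA^\circ d+o(s)\qquad(s\downarrow0).$$
Hence $s_{\min}(A^\circ)\ge1/\operatorname{reg}(z^\circ)$. By (3.1), $\|J\Psi_t(z)-A^\circ\|$ is at most the sum of the two subtracted terms. □

**Theorem 3.1.** *For every $z^*$,*
$$\liminf_{z\to z^*,\ t\downarrow0}s_{\min}(J\Psi_t(z))=\frac1{\operatorname{reg}(z^*)}.$$
*Thus $J\Psi_t(z)$ has a uniformly bounded inverse for $z$ near $z^*$ and small $t>0$ if and only if $z^*$ is regular.*

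**Proof.** In Proposition 3.1 fix $\eta$, and let $z\to z^*$ and $t\downarrow0$. Then $z^\circ\to z^*$. Using upper semicontinuity and then letting $\eta\downarrow0$, we obtain "$\ge$".

Conversely, suppose $\|J\Psi_t(z)^{-1}\|\le\beta$ on an open ball $B(z^*,\varrho)$ for all small $t>0$. The local form of Hadamard's theorem [21] gives a $C^1$ map
$$S_t:B(\Psi_t(z^*),\varrho/\beta)\to B(z^*,\varrho),\qquad\Psi_t\circ S_t=\mathrm{id},\qquad S_t(\Psi_t(z^*))=z^*.$$
This map is $\beta$-Lipschitz. The maps $\Psi_t$ have a common Lipschitz constant on $B(z^*,\varrho)$. So $S_t\circ\Psi_t$ is defined on a smaller ball $B'$ about $z^*$ that does not depend on $t$.

The set of its fixed points in $B'$ is nonempty and relatively closed. It is also open, because $\Psi_t$ is locally injective. Hence it is all of $B'$, and
$$\|z'-z''\|\le\beta\|\Psi_t(z')-\Psi_t(z'')\|\qquad(z',z''\in B').$$
Letting $t\downarrow0$ gives $\operatorname{reg}(z^*)\le\beta$. □

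**Corollary 3.1.** *If conditions (a) and (b) of Section 1 hold at the triple $P(z^*)$, then $z^*$ is regular.*

**Proof.** Any limit of the matrices (3.1) has the form $I+(M-I)V$, where $M=JG(P(z^*))$, $V=\operatorname{diag}(I,I,W)$ and $0\preceq W\preceq I$. By Theorem 3.1 it suffices to show that such a matrix is nonsingular.

Let $d$ be in its kernel and put $a=Vd$, so that $Ma=-(I-V)d$. The second block row gives $Jh\,a_x=0$. Moreover,
$$\langle a_x,J_xL\,a_x\rangle=\langle a,Ma\rangle=-\langle Vd,(I-V)d\rangle\le0.$$
By (b), $a_x=0$. The first block row and (a) then give $a=0$, and $d=a-Ma=0$. □

## 4. A modified Newton method

Fix $z^0$ with $r_0=\|\Psi(z^0)\|>0$, and let $\Omega=\{z:\|\Psi(z)\|\le5r_0\}$. We assume the following.

**(A)** There are $\Lambda\ge1$ and $H\ge0$ such that $\|JG-I\|\le\Lambda$ and $JG$ is $H$-Lipschitz on a convex set containing all points of $\mathbb R^n\times\mathbb R^l\times\mathcal K$ within distance $2r_0$ of $P(\Omega)$.

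This holds if the data are affine, or if $\Omega$ is bounded and $JG$ is locally Lipschitz. The algorithm uses $\Lambda$, but neither $H$ nor any regularity constant.

Put $\gamma=\Lambda\sqrt p$ and $t_0=r_0/\gamma$. By (A), $\Psi$ is $2\Lambda$-Lipschitz on the ball of radius $r_0$ about any point of $\Omega$, and
$$\|\Psi_t(z)-\Psi_{t'}(z)\|\le\gamma|t-t'|\qquad(z\in\Omega,\ 0\le t,t'\le t_0).\tag{4.1}$$
Progress is measured by
$$\theta_k=\|\Psi_{t_k}(z^k)\|+2\gamma t_k.$$

**Algorithm 4.1.** *Data:* $z^0$ and $\Lambda$. For $k=0,1,\dots$ carry out the following steps until $(z^{k+1},t_{k+1})$ has been defined.

**Step 1.** If $\Psi(z^k)=0$, stop. Put $u^k=P_{t_k}(z^k)$ and $A_k=J\Psi_{t_k}(z^k)$. If $A_k$ is singular, go to Step 5.

**Step 2.** Solve
$$A_k\hat z^k=JG(u^k)u^k-G(u^k).\tag{4.2}$$
If $\|\Psi(\hat z^k)\|\le\theta_k/8$, set $z^{k+1}=\hat z^k$ and $t_{k+1}=\min\{t_k,\|\Psi(\hat z^k)\|/\gamma\}$.

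**Step 3.** If $\|\Psi_{t_k}(z^k)\|\le\gamma t_k$, go to Step 5.

**Step 4.** Solve $A_kd^k=-\Psi_{t_k}(z^k)$. Seek the largest $\tau\in\{1,\frac12,\frac14,\dots\}$ with $\tau\ge(t_k/t_0)^2$ such that
$$\|\Psi_{t_k}(z^k+\tau d^k)\|\le(1-\tau/2)\|\Psi_{t_k}(z^k)\|,\qquad z^k+\tau d^k\in\Omega.\tag{4.3}$$
If it exists, call it $\tau_k$ and set $z^{k+1}=z^k+\tau_kd^k$ and $t_{k+1}=t_k$.

**Step 5.** Set $z^{k+1}=z^k$ and $t_{k+1}=t_k/2$.

Equation (4.2) is the Newton equation in $(z,t)$ for the system $\Psi_t(z)=0$, $t=0$. Each iteration needs one matrix factorization.

We call an iteration *full* if it ends in Step 2 and *damped* if it ends in Step 4. It is a *reduction* if it reaches Step 5 from Step 3, and a *failure* if it reaches Step 5 from Step 1 or Step 4.

**Lemma 4.1.** *The sequence $\theta_k$ is nonincreasing, and $\|\Psi(z^k)\|\le\theta_k\le4r_0$. More precisely:*

- *a full iteration gives $\theta_{k+1}\le4\|\Psi(z^{k+1})\|\le\theta_k/2$;*
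- *a reduction gives $\theta_{k+1}\le5\theta_k/6$;*
- *a damped iteration gives $\theta_{k+1}\le(1-\tau_k/6)\theta_k$.*

**Proof.** By (4.1), whenever $z^k\in\Omega$,
$$\|\Psi(z^k)\|\le\theta_k\le\|\Psi(z^k)\|+3\gamma t_k.$$
In particular $\theta_0\le4r_0$. We argue by induction, the tests in Steps 2 and 4 keeping the iterates in $\Omega$. The claim for full iterations follows from the display. Step 5 decreases $\theta_k$ by at least $\gamma t_k/2$, and in a reduction $\theta_k\le3\gamma t_k$. In a damped iteration $\|\Psi_{t_k}(z^k)\|\ge\theta_k/3$, and (4.3) applies. □

**Lemma 4.2.** *Suppose $\|A_k^{-1}\|\le\beta$, where $\beta\ge1$.*

*(a) $\|z^{k+1}-z^k\|\le2\beta(\theta_k-\theta_{k+1})$.*

*(b) If $Ht_k\le\Lambda$, then (4.3) holds for $0<\tau\le t_k/(2\Lambda\beta^2\theta_k)$. If also $t_k/t_0\le1/(16\Lambda^2\beta^2\sqrt p)$, then iteration $k$ is not a failure, and $\tau_k\ge t_k/(4\Lambda\beta^2\theta_k)$ if it is damped.*

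*(c) If $\Psi(z^*)=0$ and $\|z^k-z^*\|\le2\beta\theta_k$, then*
$$\|\hat z^k-z^*\|\le C\beta^3\Big(H\theta_k^2+\Lambda\sum_\rho\min\{|\rho|,\theta_k^2/|\rho|\}\Big),$$
*where $\rho$ runs over the nonzero spectral values of $\zeta^*$.*

**Proof.** We drop the index $k$ and write $M=JG(u)$.

(a) By (3.1) and (4.2),
$$A(\hat z-z)=-\Psi_t(z)+(M-I)(u-Vz).$$
By Proposition 2.1(b) the right side has norm at most $\theta$. This settles full iterations. A damped step has length at most $\tau\beta\|\Psi_t(z)\|$ and decreases $\theta$ by at least $\tau\|\Psi_t(z)\|/2$. In the other cases $z$ does not move.

(b) For the stated $\tau$ we have $\tau\le1$ and $\tau\|d\|\le t/(2\Lambda)\le r_0/(2\Lambda)$. So the segment from $z$ to $z+\tau d$ lies in $\Omega$. On it, $J\Psi_t$ has Lipschitz constant $H+\Lambda/t\le2\Lambda/t$, by Proposition 2.1(c). Hence
$$\|\Psi_t(z+\tau d)\|\le(1-\tau)\|\Psi_t(z)\|+\frac\Lambda t\tau^2\beta^2\|\Psi_t(z)\|^2\le(1-\tau/2)\|\Psi_t(z)\|.$$
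Thus (4.3) holds for a power of $\frac12$ that is at least
$$\frac t{4\Lambda\beta^2\theta}\ge\frac{t/t_0}{16\Lambda^2\beta^2\sqrt p}.$$
Under the additional hypothesis this is at least $(t/t_0)^2$.

(c) Put $u^*=P(z^*)$, so that $z^*=u^*-G(u^*)$. Then
$$A(\hat z-z^*)=\big[G(u^*)-G(u)-M(u^*-u)\big]+(M-I)(u^*-Vz^*).$$
Since $\|u^*-u\|\le3\beta\theta$, the bracket has norm at most $CH\beta^2\theta^2$. Apply Lemma 2.3 with $\delta=2\beta\theta$ to the last term. □

We can now state the main result.

**Theorem 4.1.** *Assume (A), and let $\{z^k\}$ be generated by Algorithm 4.1.*

*(i) Suppose the sequence is infinite and has a regular limit point $z^*$. Then $\Psi(z^*)=0$, so that $P(z^*)$ is a KKT triple. All but finitely many iterations are full, and the entire sequence converges to $z^*$ Q-quadratically.*

*(ii) Suppose $\operatorname{reg}\le\kappa$ on $\Omega$, with $\kappa\ge1$. Such a $\kappa$ exists whenever $\Omega$ is bounded and consists of regular points. Then the algorithm stops at a zero of $\Psi$ or converges to one Q-quadratically. Put*
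$$\Gamma=600(\kappa\Lambda)^2(\sqrt p+\kappa Hr_0).$$
*For $0<\varepsilon\le r_0/4$, a point with $\|\Psi(z^k)\|\le\varepsilon$ is found within*
$$C(\Gamma+p)\,\Gamma\log\Gamma+3(2p+1)\log_2\log_2(r_0/\varepsilon)\tag{4.4}$$
*iterations.*

The bound (4.4) does not involve the dimensions of the cones or the size of the nonzero spectral values at the solution.

**Proof.** (i) First, $t_k\to0$. Otherwise Step 5 would occur finitely often and the step sizes would be bounded below. Lemma 4.1 would then give $\theta_k\to0$, contrary to $\theta_k\ge2\gamma t_k$.

By Theorem 3.1 there are $\beta\ge1$ and $\varrho>0$ with $\|J\Psi_t(z)^{-1}\|\le\beta$ for $z\in B(z^*,\varrho)$ and all small $t>0$. Let $\theta_\infty=\lim\theta_k$. Choose a large index $k$ with
$$\|z^k-z^*\|<\varrho/2,\qquad2\beta(\theta_k-\theta_\infty)<\varrho/2.$$
By Lemma 4.2(a) and induction, all later iterates stay in this ball and their step lengths are summable. Hence $z^k\to z^*$, and $\|z^k-z^*\|\le2\beta\theta_k$ for large $k$.

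By Lemma 4.2(b) there are only finitely many failures. Since $t_k\to0$, infinitely many iterations are full iterations or reductions. Therefore $\theta_k\to0$ and $\Psi(z^*)=0$.

Lemma 4.2(c) now gives $\|\hat z^k-z^*\|=O(\theta_k^2)$. So the test in Step 2 holds for all large $k$. From then on
$$\theta_k\le4\|\Psi(z^k)\|\le8\Lambda\|z^k-z^*\|,$$
and consequently $\|z^{k+1}-z^*\|=O(\|z^k-z^*\|^2)$.

(ii) If $\Omega$ is compact and consists of regular points, $\kappa$ exists by upper semicontinuity. Put $t_*=t_0/\Gamma$. The rest of the proof has three parts.

*The Newton matrices.* Let $t_k\le t_*$, so that $\sqrt p\,t_k\le r_0/(\Lambda\Gamma)$. Apply Proposition 3.1 with $\eta=1/(12\kappa\Lambda)$. Then
$$\|z^\circ-z^k\|\le\frac{144(\kappa\Lambda)^2r_0}{\Lambda\Gamma}\le\frac{r_0}{4\Lambda},$$
so $z^\circ\in\Omega$. It follows that
$$s_{\min}(A_k)\ge\frac1\kappa-\frac1{4\kappa}-\frac{145(\kappa\Lambda)^2Hr_0}{\Lambda\Gamma}\ge\frac1{2\kappa}.$$
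Thus Lemma 4.2 applies with $\beta=2\kappa$, and both hypotheses of its part (b) hold. In particular, a failure requires $t_k>t_*$, so there are at most $\log_2\Gamma+1$ failures.

We also have, for every $k$,
$$t_k>t_*/2\quad\text{or}\quad\theta_k\le6\gamma t_k.\tag{4.5}$$
The first alternative holds initially and after a failure. The second holds after a reduction and after a full iteration that changes $t_k$. Both persist while $t_k$ is unchanged.

*The initial phase.* Suppose $\theta_k>\gamma t_*=r_0/\Gamma$. By (4.5), $t_k\ge t_*/6$, so a damped step has $\tau_k\ge1/(36\Gamma^2)$. By Lemma 4.1, within $C\Gamma^2\log\Gamma$ iterations the algorithm stops or reaches $\theta_k\le\gamma t_*$.

*The final phase.* From now on $t_k\le t_*/2$, and (4.5) gives $\theta_k\le6\gamma t_k$. Damped steps therefore satisfy
$$\tau_k\ge\frac1{96(\kappa\Lambda)^2\sqrt p}\ge\frac6\Gamma.$$
Hence every iteration gives
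$$\theta_{k+1}\le(1-1/\Gamma)\theta_k.\tag{4.6}$$
By Lemma 4.2(a), the sequence ends at or converges to a zero $z^*$ of $\Psi$, and $\|z^k-z^*\|\le4\kappa\theta_k$. If it is infinite, the rate is Q-quadratic by (i).

It remains to count the iterations of this phase with $\theta_k>\varepsilon$. Let $\Sigma$ consist of $\log_2r_0$ and the numbers $\log_2|\rho|$, where $\rho$ is a nonzero spectral value of $\zeta^*$. Then $|\Sigma|\le2p+1$. Put
$$\Delta_k=\operatorname{dist}(\log_2\theta_k,\Sigma)\le Y:=\log_2(r_0/\varepsilon).$$
Lemma 4.2(c) gives an absolute constant $C_1\ge1$ with
$$2\Lambda\|\hat z^k-z^*\|\le C(\Lambda\kappa^3Hr_0+\Lambda^2\kappa^3p)\,2^{-\Delta_k}\theta_k\le C_1\Gamma^22^{-\Delta_k}\theta_k.\tag{4.7}$$
Let $\bar\Delta=2\log_2(8C_1\Gamma^2)$. By (4.6), at most $Cp\Gamma\log\Gamma$ iterations have $\Delta_k<\bar\Delta$.

If $\Delta_k\ge\bar\Delta$, then (4.7) places $\hat z^k$ within distance $r_0$ of $z^*$ and yields $\|\Psi(\hat z^k)\|\le2^{-\Delta_k/2}\theta_k/8$. The iteration is therefore full, and
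$$\log_2\theta_{k+1}\le\log_2\theta_k-\Delta_k/2.$$
The set $\Sigma$ cuts $(-\infty,\log_2r_0)$ into at most $2p+1$ intervals, which $\log_2\theta_k$ traverses downwards. Split each interval into the part nearer to its upper end and the part nearer to its lower end. In the first part, such an iteration multiplies $\Delta_k$ by at least $3/2$ or leaves that part. In the second, it at least halves $\Delta_k$ or leaves the interval. Since $1\le\Delta_k\le Y$, each interval contains at most
$$\log_{3/2}Y+\log_2Y+2\le3\log_2Y+2$$
such iterations. Adding the counts proves (4.4). □

For affine data, Lemma 2.1 needs no localization, and global convergence holds without Lipschitz stability.

**Theorem 4.2.** *Let $F$, $g$ and $h$ be affine. Suppose that $\Omega$ is bounded and that the KKT set of every perturbed problem is convex (possibly empty). Run Algorithm 4.1 without the restriction $\tau\ge(t_k/t_0)^2$. Then it stops at a zero of $\Psi$, or it generates a bounded sequence all of whose limit points are zeros of $\Psi$.*

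*If every perturbed problem has exactly one KKT triple, both hypotheses hold for every $z^0$, and $P(z^k)$ reaches or converges to the KKT triple of the given problem.*

**Proof.** We first show that $J\Psi_t(z)$ is nonsingular for all $z$ and $t>0$. Let $J\Psi_t(z)d=0$, with $d=(d_x,d_\mu,d_\zeta)$. Apply Lemma 2.1 to $d_\zeta$, and put $z'=(d_x,d_\mu,\zeta')$ and $z''=(0,0,\zeta'')$. Since $G$ is affine,
$$\Psi(z')-\Psi(z'')=J\Psi_t(z)d=0.$$
So $P(z')$ and $P(z'')$ are KKT triples of one perturbed problem. By (2.2), their multipliers are $E^{-1}b^\pm$ and their slacks are $Eb^\mp$. Complementarity at the midpoint gives $\|b^++b^-\|^2=0$, and hence $d_\zeta=0$. Then $\Psi(z^0+sd)=\Psi(z^0)$ for all real $s$. As $\Omega$ is bounded, $d=0$.

By Lemma 4.2(b) with $H=0$, the line search always succeeds, so there are no failures. Suppose the sequence is infinite and $\theta_k\not\to0$. Then eventually all iterations are damped and $t_k$ is constant. The matrices $A_k^{-1}$ are bounded because $\Omega$ is compact, so $\tau_k$ is bounded below. Lemma 4.1 now gives $\theta_k\to0$, a contradiction.

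Finally, unique solvability of all perturbed problems means that $\Psi$ is a continuous bijection. By invariance of domain it is a homeomorphism, so $\Omega$ is compact. □

## 5. Two illustrative examples

The first example satisfies our hypotheses but not the sign conditions of [1,8,9].

**Example 5.1.** Let $\mathcal K=\mathcal K^3$, $g(x)=-x$ and $F(x)=Qx+q$, with no equality constraints and
$$Q=\begin{pmatrix}1&0&0\\0&1&3\\0&0&1\end{pmatrix}=I+3e_2e_3^T,$$
where $e_2,e_3$ are coordinate vectors. Here
$$J\Psi_t(z)d=\big(Qd_x-Wd_\zeta,\ d_x+(I-W)d_\zeta\big).$$
Eliminating $d_x$ leaves, up to sign, the matrix $I+3e_2e_3^T(I-W)$. Its determinant is $1-3e_3^TWe_2$. In Proposition 2.1, $\alpha_3$ lies between $\alpha_1$ and $\alpha_2$, so
$$|e_3^TWe_2|=\Big|\frac{\alpha_1+\alpha_2}2-\alpha_3\Big|\,|\omega_1\omega_2|\le\frac14.$$
The determinant is thus at least $1/4$, and Theorem 3.1 gives $\operatorname{reg}\le C$ everywhere. By Theorem 4.1 with $\Lambda=\max\{1,\|JG-I\|\}$, at most $C+9\log_2\log_2(r_0/\varepsilon)$ iterations are needed, for every $q$ and every starting point.

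On the other hand, $y=(0,1,-1)$ gives $\langle y,Qy\rangle=-1$. So condition (b), monotonicity and the Cartesian $P_0$-property all fail. The property of [9] requires $Q+D$ to be nonsingular whenever $D$ acts by nonnegative scalars on $c_1$, $c_2$ and $\{c_1,c_2\}^\perp$, for some spectral vectors $c_1,c_2$. It fails too, since $D=(Qy)(Qy)^T$ has this form and $(Q+D)y=0$.

The second example shows that the convergence assertion of Theorem 4.1(ii) is false for the algorithm of [1].

**Example 5.2.** Let $n=m=1$ and
$$F(x)=\frac x2+5,\qquad g(x)=x+\frac{\sqrt{1+4x^2}-1}4.$$
Then $\frac12<g'<\frac32$ and $g''>0$. Conditions (a) and (b) hold whenever $\lambda\ge0$, so every $z$ is regular by Corollary 3.1. Considering $\zeta\ge0$ and $\zeta\le0$ separately shows that all level sets of $\|\Psi\|$ are bounded. Hence Algorithm 4.1 converges from every starting point.

For the mapping $\Phi_{FB}=(L,\phi_0(-g,\lambda))$ of [1], at $(x,\lambda)=(0,-1)$ we have
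$$\Phi_{FB}=\begin{pmatrix}4\\-2\end{pmatrix},\qquad J\Phi_{FB}=\begin{pmatrix}-1/2&1\\-1&2\end{pmatrix},\qquad(J\Phi_{FB})^T\Phi_{FB}=0.$$
The algorithm of [1], started there, stops at a point that is not a KKT point.

## 6. Conclusions

On the zero set of the smoothed FB operator, uniform invertibility of the Newton matrices is equivalent to strong regularity, with the same constant. Under assumption (A), this lets strong regularity at a limit point replace the strict complementarity, linear independence and positive definiteness required in [1]. Uniform strong regularity on a level set gives global convergence with the iteration bound (4.4).

The exponents in (4.4) have not been optimized, and the method has not been tested numerically. No rate is claimed at solutions that are not regular. It remains open here whether Lemma 2.2 holds for the semidefinite cone with a radius polynomial in $1/\eta$ and the matrix order.
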